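# Initial Ordering of Variables Lowers the Penalty Needed for Consistent Selection of Regression and Autoregression Models

Claude

*Autonomous unpublished manuscript*

*We study a generalized information criterion minimized along the list of models obtained by ordering the regressors by their t-statistics. For well-conditioned designs we find the limiting probability of correct selection and the limiting law of the number of spurious variables selected. The resulting minimal penalty is $2\bar\tau\log M_n$, where $M_n$ is the number of candidates and $\bar\tau\le 1$ is determined by their variance inflation factors. Search over all subsets needs $2\log M_n$, so ordering can make an inconsistent criterion consistent. For Gaussian covariates we let $M_n$ be nearly as large as the sample size. There a penalty of order $\log\log n$ can suffice, and the unbiased variance estimator can halve the minimal penalty. The threshold is also found for autoregression.*

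**Keywords** Consistency; Generalized information criterion; Minimal penalty; Random walk; Schwarz rule; Variance inflation factor.

**Mathematics Subject Classification** 62J05; 62M10.

## 1. Introduction

Suppose that $n$ responses follow the linear model

$$\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\sigma^2\mathbf I),\tag{1}$$

with an $n\times M_n$ design matrix $\mathbf X$ and unknown $\sigma^2$. We wish to recover the set $\Gamma=\{i:\beta_i\ne0\}$. Let $RSS(J)$ be the residual sum of squares of the model with regressors in $J$, and put

$$\widetilde{GIC}(J)=n\log\frac{RSS(J)}{n-c_{n,|J|}}+|J|a_n .\tag{2}$$

The choices $c_{n,j}=0$ and $c_{n,j}=j$ give the maximum likelihood and the unbiased variance estimator. The penalty $a_n=\log n$ gives the rule of Schwarz (1978), BIC.

Denote by $\widehat\Gamma_{\rm all}$ the minimizer of (2) over all nonempty subsets. A cheaper two-step procedure goes back to Zheng and Loh (1995, 1997). One fits the full model and sorts its t-statistics, $|T_{i_1}|\ge\dots\ge|T_{i_{M_n}}|$. Then one takes the smallest minimizer $\widehat\Gamma$ of (2) among the sets $\{i_1,\dots,i_j\}$.

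Mielniczuk and Teisseyre (2012, Theorems 2.1 and 2.3) proved that both estimators are consistent for random designs. Besides moment and eigenvalue conditions, they assume that $a_n/n\to0$, that $M_n^{1+\eta}/n\to0$ for some $\eta>0$, and that

$$a_n/M_n\to\infty .\tag{3}$$

For BIC this means $M_n=o(\log n)$. Their simulations favour $c_{n,j}=j$, but their theorems do not distinguish it from $c_{n,j}=0$.

For related criteria it is known that (3) can be replaced by a logarithmic condition. The penalty $2\log M_n$ appears in Foster and George (1994), and consistency with penalties of this order is proved by Chen and Chen (2008) and Kim et al. (2012). Bai et al. (2018) treat multivariate regression with dimensions proportional to $n$. Closest to our problem, Pokarowski and Mielniczuk (2015) bound the error of ordering followed by an information criterion whose penalty is a multiple of $\log M_n$. The analyses of the two-step procedure known to us exclude overfitting for all supersets of $\Gamma$ at once. They therefore cannot go below the penalty needed by $\widehat\Gamma_{\rm all}$.

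This article has two aims. The first is to show that the two-step procedure has its own threshold, in general a lower one, and to find the limit of $P(\widehat\Gamma=\Gamma)$ on both sides of it (Theorem 2.2). The second is to determine the role of $c_{n,j}$. For Gaussian covariates, Theorem 2.3 shows that the minimal penalty is asymptotically

$$a_n^*=\max\Big\{2\bar\tau\Big(1-\frac{M_n}{n}\Big)\log M_n,\ \ \vartheta\log\frac{n}{n-M_n}\Big\}.\tag{4}$$

Here $\bar\tau\le1$ depends on the covariance of the regressors, $\vartheta=1$ for $c_{n,j}=0$, and $\vartheta=1/2$ for $c_{n,j}=j$.

Section 2 contains the assumptions and the results, and Sec. 3 gives examples. All proofs are in the Appendix.

## 2. Preliminaries and Results

The set $\Gamma$, its size $j_0\ge1$ and the nonzero coefficients do not depend on $n$. We always assume that

$$\Gamma\subseteq\{1,\dots,M_n\},\qquad M_n<n,\qquad 0<a_n=o(n),\qquad 0\le c_{n,j}\le M_n .$$

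We write "w.h.p." for "with probability tending to one". The matrix $\mathbf X$ has full column rank w.h.p. Except in Sec. 2.4 it is independent of $\boldsymbol\varepsilon$, and it may be nonrandom. Let $\mathbf Q(J)$ be the projection on the span of the columns in $J$. The t-statistics are $T_i=\widehat\beta_i/\{\widehat\sigma^2(\mathbf X'\mathbf X)^{-1}_{ii}\}^{1/2}$.

The following conditions will be used.

(B1) For every $k$ there is $\kappa_k>0$ such that w.h.p. $\|(\mathbf I-\mathbf Q(J))\mathbf X\boldsymbol\beta\|^2\ge\kappa_kn$ for all $J\not\supseteq\Gamma$ with $|J|\le k$.

(B2) $\log(2M_n)\max_{i\in\Gamma}(\mathbf X'\mathbf X)^{-1}_{ii}\to0$ in probability.

(B3) $M_n\to\infty$, $\limsup M_n/n<1$, and w.h.p. the eigenvalues of $n^{-1}\mathbf X'\mathbf X$ lie in $[\kappa,1/\kappa]$ for a fixed $\kappa>0$.

(B4) $M_n\to\infty$ and $(n-M_n)/\log^3n\to\infty$. The rows of $\mathbf X$ are independent $N(0,\Sigma_n)$, and the eigenvalues of $\Sigma_n$ lie in $[\kappa,1/\kappa]$.

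Conditions (B1) and (B2) hold whenever the least eigenvalue of $n^{-1}\mathbf X'\mathbf X$ is w.h.p. bounded away from zero. This is so under (B3).

It is also so under assumptions (A1.5) and (A1.6) of Mielniczuk and Teisseyre (2012). Indeed, let the rows be i.i.d. with second moment matrix $\Sigma_n$, let $E(v'\mathbf X_1)^4\le C(v'\Sigma_nv)^2$ for all $v$, and let $M_n=o(n)$. Then $n^{-1}\mathbf X'\mathbf X\succeq\Sigma_n/2$ w.h.p. (Oliveira, 2016).

Finally, (B4) implies (B1), because $n^{-1}\mathbf X'\mathbf X-\Sigma_n\to0$ in probability uniformly over entries. It implies (B2) because $(\Sigma_n^{-1})_{ii}/(\mathbf X'\mathbf X)^{-1}_{ii}\sim\chi^2_{n-M_n+1}$.

### 2.1. *All Subsets Search*

We begin with the benchmark against which ordering will be compared.

**Theorem 2.1.** *Let $\delta>0$.*

*(a) Assume (B1), $a_n\to\infty$, $c_{n,j_0}=o(a_n)$ and $a_n\ge(2+\delta)\log M_n$. Then $P(\widehat\Gamma_{\rm all}=\Gamma)\to1$. If (B2) also holds, then $P(\widehat\Gamma=\Gamma)\to1$.*

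*(b) Assume (B3) or (B4), $c_{n,j}\le j$ and $a_n\le(2-\delta)\log M_n$. Then $P(\widehat\Gamma_{\rm all}=\Gamma)\to0$.*

Part (a) contains Theorems 2.1, 2.3 and 2.4 of Mielniczuk and Teisseyre (2012). The constant 2 is the familiar one, and we claim no novelty for it. We give a proof because we need the result for (2) with no limit on the model size.

### 2.2. *Two-step Procedure*

For a positive definite $M_n\times M_n$ matrix $B$, let $V$ be the Schur complement of the block $B_{\Gamma\Gamma}$. Define

$$\tau_j=\frac1{V_{jj}(V^{-1})_{jj}}\in(0,1],\qquad j\notin\Gamma .$$

For $B=\mathbf X'\mathbf X$ this is the tolerance, or reciprocal variance inflation factor, of regressor $j$ after the true regressors have been projected out. Let $H_n(B)$ be the empirical distribution of the $\tau_j$.

We assume below that $H_n$ has a nonrandom weak limit $H$. Let $\mu$ be the mean of $H$ and $\bar\tau$ the largest point of its support. For independent $\xi_1,\xi_2,\dots$ with law $H$, put

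$$\pi(\alpha)=P(\xi_1+\dots+\xi_k\le k\alpha\ \text{for all }k)=\exp\Big\{-\sum_{k\ge1}\frac1kP(\xi_1+\dots+\xi_k>k\alpha)\Big\}.$$

The second equality is the Sparre Andersen–Spitzer formula (Feller, 1971, Sec. XII.7). We have $\pi(\alpha)=0$ for $\alpha<\mu$, $0<\pi(\alpha)<1$ for $\mu<\alpha<\bar\tau$, and $\pi(\alpha)=1$ exactly when $\alpha\ge\bar\tau$.

Call $\alpha\in[0,\infty]$ *regular* if $P(\xi_1+\dots+\xi_k=k\alpha)=0$ for every $k\ge1$. This excludes at most countably many values, none of them above $\bar\tau$.

**Theorem 2.2.** *Assume (B3), $c_{n,j}\le j$, and $H_n(\mathbf X'\mathbf X)\Rightarrow H$ in probability. Let $a_n/(2\log M_n)\to\alpha$. If $\alpha$ is regular, then*

$$P(\widehat\Gamma\supseteq\Gamma)\to1,\qquad P(\widehat\Gamma=\Gamma)\to\pi(\alpha),\tag{5}$$

*and, when $\alpha>\mu$,*

$$|\widehat\Gamma\setminus\Gamma|\ \Rightarrow\ \arg\max_{k\ge0}\,(\xi_1+\dots+\xi_k-k\alpha),\tag{6}$$

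*the limit being $0$ for $\alpha=\infty$. Whether or not $\alpha$ is regular, $\widehat\Gamma$ is consistent if $\alpha>\bar\tau$ and inconsistent if $\alpha<\bar\tau$.*

Thus for $\bar\tau<\alpha<1$ the same criterion finds $\Gamma$ w.h.p. on the ordered list and misses it w.h.p. when minimized over all subsets.

Informally, the first spurious variable on the list has $T_j^2\approx2\log M_n$. The criterion judges it by what it adds to the model $\Gamma$, which is only about $\tau_jT_j^2$. The variables that would add more are placed far down the list.

Random walk limits are classical for a list fixed in advance and a constant penalty (Shibata, 1976; Woodroofe, 1982; Zhang, 1992). There the steps are $\chi_1^2$ variables that come from the errors. In (6) their law comes from the design.

Theorem 2.2 uses an upper bound on the eigenvalues, which Mielniczuk and Teisseyre (2012) do not require. Without it we assert only Theorem 2.1(a).

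### 2.3. *The Case of Gaussian Covariates*

As $M_n/n\to1$ a Gaussian design becomes ill conditioned, and the models at the end of the list start to compete with $\Gamma$. Put $\rho_n=1-M_n/n$. Let either $c_{n,j}=0$ and $\vartheta=1$, or $c_{n,j}=j$ and $\vartheta=1/2$.

**Theorem 2.3.** *Assume (B4) and $H_n(\Sigma_n)\Rightarrow H$.*

*(a) Let $a_n/(2\rho_n\log M_n)\to\alpha$ with $\alpha$ regular, and let $\liminf a_n/\log(1/\rho_n)>\vartheta$. Then (5) holds, and (6) holds when $\alpha>\mu$.*

*(b) If $\rho_n\to0$ and $\limsup a_n/\log(1/\rho_n)<\vartheta$, then $P(\widehat\Gamma=\Gamma)\to0$.*

*(c) With $a_n^*$ as in (4), $\widehat\Gamma$ is consistent if $\liminf a_n/a_n^*>1$ and inconsistent if $\limsup a_n/a_n^*<1$.*

The boundary case $a_n\sim a_n^*$ is not decided here.

### 2.4. *Autoregressive Models*

Let $Y_t=\sum_{j\in\Gamma}\beta_jY_{t-j}+\varepsilon_t$ be a causal stationary process with i.i.d. $N(0,\sigma^2)$ innovations. Then (1) holds with rows $(Y_{t-1},\dots,Y_{t-M_n})$, $t=1,\dots,n$. Put

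$$\tau=\frac{\sigma^2}{(1+\|\boldsymbol\beta\|^2)\operatorname{Var}Y_0}<1 .$$

**Theorem 2.4.** *Let $M_n\to\infty$, $M_n^2\log^5M_n=o(n)$ and $c_{n,j}\le j$. Then $P(\widehat\Gamma=\Gamma)$ tends to $1$ if $\liminf a_n/\log M_n>2\tau$, and to $0$ if $\limsup a_n/\log M_n<2\tau$.*

Theorem 2.6 of Mielniczuk and Teisseyre (2012) allows the slightly wider range $M_n^2=o(n)$. It requires (3), however, and identifies only the largest lag in $\Gamma$.

## 3. Examples

The statements below are asymptotic consequences of the theorems. No simulations are reported.

### 3.1. *Linear Regression*

For independent standard normal regressors $\bar\tau=1$. Table 1 shows that BIC with ordering loses consistency as candidates are added and then regains it.

**Table 1.** Limiting probability of correct selection by BIC, for $c_{n,j}=0$ or $c_{n,j}=j$

| Growth of $M_n$ | All subsets | Two-step |
|---|---|---|
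| $n^s$, $0<s<1/2$ | 1 | 1 |
| $n^s$, $1/2<s<1$ | 0 | 0 |
| $\gamma n$, $0<\gamma<1/2$ | 0 | 0 |
| $\gamma n$, $1/2<\gamma<1$ | 0 | 1 |

Next let $n-M_n\sim n/(\log n)^{3/2}$ and $a_n=\log\log n$. Then $a_n^*\sim\frac32\vartheta\log\log n$. Hence $P(\widehat\Gamma=\Gamma)$ tends to 1 with the unbiased variance estimator and to 0 with the maximum likelihood estimator.

For Gaussian regressors with covariances $\phi^{|i-j|}$, the law $H$ is the point mass at $(1-\phi^2)/(1+\phi^2)$. If $1/3<\phi^2<1$, then BIC with ordering and $c_{n,j}=j$ is consistent for every $M_n$ allowed by (B4). BIC over all subsets fails as soon as $M_n\ge n^{1/2+\delta}$.

### 3.2. *Autoregression*

For $Y_t=0.5Y_{t-1}+\varepsilon_t$ we get $\tau=0.6$, so the minimal penalty is $1.2\log M_n$.

## Appendix

We take $\sigma=1$. The letters $c,C$ denote positive constants that may change from line to line. For a set $S$ of spurious indices put

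$$D(S)=RSS(\Gamma)-RSS(\Gamma\cup S),\qquad\Lambda(S)=n\log\frac{RSS(\Gamma)}{RSS(\Gamma\cup S)} .$$

Let $RSS_F$ refer to the full model, and let $m=M_n-j_0$, $\ell=2\log m$ and $p(t)=P(|N(0,1)|>t)$. In the regression case $RSS(\Gamma)\sim\chi^2_{n-j_0}$, so $RSS(\Gamma)/n\to1$ in probability.

### A.1. *Proof of Theorem 2.1*

We first record two standard Gaussian estimates.

**Lemma A.1.** *(a) If $U$ is a Gaussian vector with correlation matrix $R$, then $\operatorname{Var}\sum_jf_j(U_j)\le\|R\|\sum_j\operatorname{Var}f_j(U_j)$.*

*(b) Let $U_1,U_2$ be jointly Gaussian and standard, with correlation at most $r<1$ in absolute value. With constants depending only on $r$,*

$$E\big[(1+U_1^2+U_2^2)\,1\{|U_1|>t,|U_2|>t\}\big]\le Cp(t)e^{-ct^2},\qquad t\ge0 .$$

*Proof.* (a) Standardize $U$, and let $v_q$ be the vector of the $q$th normalized Hermite coefficients of the $f_j$. By Mehler's formula the variance is $\sum_{q\ge1}v_q'R^{\circ q}v_q$, where $R^{\circ q}$ is the entrywise power. Schur's inequality gives $\|R^{\circ q}\|\le\|R\|$.

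(b) The event forces $|U_1+U_2|>2t$ or $|U_1-U_2|>2t$, so it has probability at most $4e^{-t^2/(1+r)}$. Now use Hölder's inequality, $1/(1+r)>1/2$, and $p(t)\ge ce^{-t^2/2}/(1+t)$. ∎

*Proof of part (a).* Choose $\eta\in(0,0.1)$ with $(1-\eta)(1-2\eta)(2+\delta)>2$. We claim that w.h.p.

$$\Lambda(S)\le(1-\eta)|S|a_n\quad\text{for all }S.\tag{7}$$

Given $\mathbf X$ we have $D(S)\sim\chi^2_{|S|}$, and $P(\chi_k^2>x)\le\eta^{-k/2}e^{-(1-\eta)x/2}$. So the probability that $D(S)>(1-2\eta)|S|a_n$ for some $S$ is at most

$$\sum_{k\ge1}\big(M_n\eta^{-1/2}e^{-(1-\eta)(1-2\eta)a_n/2}\big)^k\to0 .$$

There are at most $(e/\lambda)^{\lambda n}$ sets with $|S|\le\lambda n$. For a small fixed $\lambda$, the same tail bound gives $D(S)\le\eta n/2$ for all of them w.h.p. For these sets

$$\Lambda(S)\le\frac{nD(S)}{RSS(\Gamma)-D(S)}\le\frac{D(S)}{1-\eta},$$

which yields (7).

If larger sets exist, then $M_n>\lambda n$, so $a_n\ge2\log n$ for large $n$. For $\lambda n<|S|\le0.9n$, use $P(\chi^2_\nu\le x\nu)\le(ex)^{\nu/2}$ and a union bound over $2^n$ sets. W.h.p. all these sets have $RSS(\Gamma\cup S)\ge cn$, so $\Lambda(S)\le Cn$. For $|S|>0.9n$, note that w.h.p. $RSS_F\ge n^{-1/2}$, so $\Lambda(S)\le1.5n\log n+n$. This proves (7).

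Let $J\ne\Gamma$ and $S=J\setminus\Gamma$. By (7),

$$\widetilde{GIC}(J)-\widetilde{GIC}(\Gamma)\ge n\log\frac{RSS(J)}{RSS(\Gamma\cup S)}+\big(\eta|S|-|\Gamma\setminus J|\big)a_n+n\log\Big(1-\frac{c_{n,j_0}}n\Big).$$

The last term is $o(a_n)$, so the right side is positive if $J\supset\Gamma$ or $|S|>(j_0+1)/\eta$. In the remaining cases $|J|$ is bounded and $\|\mathbf Q(\Gamma\cup S)\boldsymbol\varepsilon\|^2=D(S)+O_P(1)=o_P(n)$ uniformly. By (B1), w.h.p.

$$\{RSS(J)-RSS(\Gamma\cup S)\}^{1/2}\ge\|(\mathbf I-\mathbf Q(J))\mathbf X\boldsymbol\beta\|-\|\mathbf Q(\Gamma\cup S)\boldsymbol\varepsilon\|\ge c\sqrt n .\tag{8}$$

The first term on the right side above is then at least $cn$ and dominates. Thus $\Gamma$ is w.h.p. the unique minimizer of (2).

Given $\mathbf X$, the variable $\widehat\sigma T_i$ is normal with variance 1 and mean $\beta_i/\{(\mathbf X'\mathbf X)^{-1}_{ii}\}^{1/2}$. Under (B2) the true variables therefore come first w.h.p. Then $\Gamma$ is on the list and $\widehat\Gamma=\Gamma$.

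*Proof of part (b).* Assume (B3) and condition on $\mathbf X$. The $D(\{j\})$ are squares of standard normal variables whose correlation matrix has bounded norm. The number of $j$ with $D(\{j\})>(2-\delta/2)\log M_n$ has mean tending to infinity. By Lemma A.1(a) its variance is at most $C$ times its mean, so such a $j$ exists w.h.p. Since $\Lambda\ge nD/RSS(\Gamma)$, the set $\Gamma\cup\{j\}$ is preferred to $\Gamma$.

Under (B4), apply this argument to the first $\min(M_n,\lfloor n/4\rfloor)$ columns. They satisfy (B3) by the usual bounds on the singular values of a Gaussian matrix. ∎

### A.2. *Ordering a Gaussian Vector*

Let $m\to\infty$, let $V$ be a nonrandom $m\times m$ matrix with eigenvalues in $[\kappa,1/\kappa]$, and put $\Omega=V^{-1}$. Suppose that the empirical distribution of $\tau_j=1/(V_{jj}\Omega_{jj})$ tends to $H$. For $Z\sim N(0,V)$ define

$$U_j=(\Omega Z)_j/\Omega_{jj}^{1/2},\qquad G(S)=Z_S'V_{SS}^{-1}Z_S .$$

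Let $S_k$ consist of the $k$ indices with the largest $|U_j|$, with $S_k=S_m$ for $k>m$. Let $S(t)=\{j:|U_j|>t\}$. The function $G$ increases with $S$, and uniformly in $S$

$$G(S)\le C\Big(|S|\sum_jZ_j^4\Big)^{1/2}=O_P\big(\sqrt{|S|m}\big).\tag{9}$$

**Lemma A.2.** *Let $\eta>0$.*

*(a) For fixed $K$, $(G(S_k)/\ell)_{k\le K}\Rightarrow(\xi_1+\dots+\xi_k)_{k\le K}$.*

*(b) $\lim_{K\to\infty}\limsup_mP\{G(S_k)>(\mu+\eta)k\ell\text{ for some }k\ge K\}=0$.*

*(c) Let $\max_j|\tilde U_j-U_j|=o_P(\ell^{-1/2})$, and let $\tilde S_k$ consist of the $k$ indices with the largest $|\tilde U_j|$. Then w.h.p. $\tilde S_k\subseteq S_{\lfloor(1+\eta)k\rfloor}$ for all $k$. In particular, $\tilde S_k=S_k$ w.h.p. for each fixed $k$.*

*Proof.* Rescaling the coordinates of $Z$ changes none of $U$, $G$, $\tau_j$, so let $V_{jj}=1$. The correlation matrix $R$ of $U$ has eigenvalues in $[c,C]$. Hence $|R_{ij}|\le r$ for $i\ne j$ and a fixed $r\in(0,1)$, and $\sum_j(R_{ij}^2+V_{ij}^2)\le C$.

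Since $\operatorname{Cov}(U_j,Z_j)=\sqrt{\tau_j}$, we can write

$$Z_j=\sqrt{\tau_j}\,U_j+W_j,\qquad W_j\sim N(0,1-\tau_j)\text{ independent of }U_j .\tag{10}$$

W.h.p. $\max_jU_j^2\le\ell$. Fix nonrandom $\delta=o(\ell^{-1/2})$ such that w.h.p. $\max_j|\tilde U_j-U_j|\le\delta/2$. Then $p(t+\delta)/p(t)\to1$ uniformly in $0\le t\le\sqrt\ell$.

*Step 1: the top of the list.* We show that the points $(mp(|U_j|),\tau_j)$ converge to a Poisson process on $[0,\infty)\times[0,1]$ with intensity $dx\,H(d\tau)$. We use the comparison method of Berman (1964).

Let $g\ge0$ be smooth with compact support, and put $h_j(u)=\exp\{-g(mp(|u|),\tau_j)\}$. If the $U_j$ were independent, $E\prod_jh_j(U_j)$ would tend to $\exp\{-\iint(1-e^{-g})\,dx\,dH\}$, which is the required Laplace functional.

We have $\int|h_j'|\le C$, and $h_j'$ vanishes on an interval $[-t,t]$ with $t^2\sim\ell$. Differentiate the expectation along the covariances $I+\lambda(R-I)$, $0\le\lambda\le1$, and bound the bivariate normal densities. The total change is at most

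$$C\sum_{i\ne j}|R_{ij}|\exp\{-t^2/(1+|R_{ij}|)\}\le m^{3/2-8/5+o(1)}+m^{1-2/(1+r)+o(1)}\to0 .$$

The first term covers the pairs with $|R_{ij}|\le1/4$, since $\sum_{i,j}|R_{ij}|\le Cm^{3/2}$. The second covers the remaining $O(m)$ pairs. This proves the Poisson limit.

Consequently the tolerances of the first $K$ indices are asymptotically i.i.d. with law $H$, and for these indices $U_j^2/\ell\to1$ in probability. The Poisson arrival times are positive and distinct, so w.h.p. the first $K$ gaps between the ordered $|U_j|$ exceed $\delta$. Hence $\tilde S_k=S_k$ for $k\le K$.

Let $mp(t)=L$ be fixed. By (10) and Lemma A.1(b),

$$E\sum_{j\in S(t)}W_j^2\le L,\qquad E\sum_{i\ne j\in S(t)}V_{ij}^2\le CLe^{-ct^2}\to0 .$$

The limiting probability that $S_K\subseteq S(t)$ tends to 1 as $L\to\infty$. So $V_{S_KS_K}\to I$ in probability and $W_{S_K}=O_P(1)$. Now (10) gives (a).

*Step 2: correlations within $S(t)$.* Put $f(u)=u1\{|u|>t\}$, $y_j=\sqrt{\tau_j}f(U_j)$, and

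$$\Xi(t)=\sum_{i\in S(t)}\Big(\sum_{j\ne i}V_{ij}y_j\Big)^2 .$$

We claim that

$$E\,\Xi(t)\le Cmp(t)e^{-ct^2},\qquad t\ge0.\tag{11}$$

Fix $i$ and condition on $U_i$. The conditional correlation matrix of the other coordinates has norm at most $\|R\|/(1-r^2)$. By both parts of Lemma A.1, the conditional variance of the inner sum contributes at most

$$C\sum_{j\ne i}V_{ij}^2\,E\big[y_j^2\,1\{|U_i|>t\}\big]\le Cp(t)e^{-ct^2}.$$

For the conditional mean, let $f_q$ be the normalized Hermite coefficients of $f$. As $f$ is odd, $f_0=0$. Hence for $j\ne i$

$$E\{E(f(U_j)\mid U_i)\}^2=\sum_{q\ge1}R_{ij}^{2q}f_q^2\le\frac{R_{ij}^2}{r^2}\sum_{q\ge1}r^{2q}f_q^2\le CR_{ij}^2\,p(t)e^{-ct^2}.$$

The last sum is the expected product of the values of $f$ at two standard normal variables with correlation $r^2$, so Lemma A.1(b) applies to it. By the Cauchy–Schwarz inequality over $j$, the squared conditional mean also contributes at most $Cp(t)e^{-ct^2}$. Summing over $i$ proves (11).

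*Step 3: the rest of the list.* Let $\eta<1/2$. Put $\nu_s=\min\{(1+\eta)^sK,m\}$ for $s=0,\dots,s^*$, where $s^*=O(\ell)$ is the first index with $\nu_s=m$. Define $t_s$ by $mp(t_s)=\nu_s$.

By Lemma A.1(a) and Chebyshev's inequality, for large $m$ the bounds

$$|S(t_s+\delta)|\ge(1-\eta)\nu_s,\qquad|S(t_s)|\le(1+\eta)\nu_s,\qquad\sum_{j\in S(t_s)}\tau_j\le(\mu+\eta)\nu_s$$

hold for all $s$, except with probability $C\sum_s(\eta^2\nu_s)^{-1}\le C_\eta/K$.

Since $e^{-t^2}\le Cp(t)$, we have $\sum_se^{-ct_s^2}\le C_\eta$. By (10), (11) and Markov's inequality, the bounds

$$\Xi(t_s)\le\nu_s\ell^{1/2},\qquad\sum_{j\in S(t_s)}W_j^4\le\nu_s\ell^{3/2}$$

hold for all $s$, except with probability $O(\ell^{-1/2})$.

On these events take $t=t_s$ and $S=S(t_s)$. Then $\|y\|^2\le(\mu+\eta)\nu_s\ell$ and $\|W_S\|^2\le C\nu_s\ell^{3/4}$. Moreover,

$$y_S'V_{SS}^{-1}y_S=\|y\|^2-y_S'V_{SS}^{-1}(V_{SS}-I)y_S\le\|y\|^2+C\|y\|\,\Xi(t_s)^{1/2}.$$

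As $Z_S=y_S+W_S$, we obtain $G(S(t_s))\le(\mu+\eta+o(1))\nu_s\ell$, uniformly in $s$.

Given $K\le k\le m$, take the least $s$ with $(1-\eta)\nu_s\ge k$, or $s=s^*$ if there is none. Then $\nu_s\le k(1+\eta)/(1-\eta)$. Either $t_s=0$, or at least $k$ of the $|U_j|$ exceed $t_s+\delta$. In both cases $S_k\cup\tilde S_k\subseteq S(t_s)$. Since $S(t_s)$ is itself one of the sets $S_{k'}$, and $\eta$ and $K$ are arbitrary, (b) and (c) follow. ∎

We now pass from $G$ to the criterion. From here on $c_{n,j}\le j$, and $\tilde S_k$ consists of the $k$ spurious indices with the largest $|T_j|$. Put

$$\Delta_k=\widetilde{GIC}(\Gamma)-\widetilde{GIC}(\Gamma\cup\tilde S_k)=\Lambda(\tilde S_k)-ka_n+n\log\frac{n-c_{n,j_0+k}}{n-c_{n,j_0}} .$$

The last term is bounded above uniformly in $k$, and it is bounded for each fixed $k$. Let $\hat k$ be the least maximizer of $\Delta_k$ over $0\le k\le m$.

**Lemma A.3.** *Let $Z$ be as above and $\rho=\rho(n)\in(0,1]$. Suppose that $a_n/(\rho\ell)\to\alpha$, that $a_n+\rho\ell\to\infty$, and that:*

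*(i) $RSS(\Gamma)/n\to1$ in probability, and w.h.p. $\widehat\Gamma=\Gamma\cup\tilde S_{\hat k}$;*

*(ii) $\max_{j\notin\Gamma}|\widehat\sigma T_j-U_j|=o_P(\ell^{-1/2})$;*

*(iii) for every $k_n=o(n)$, uniformly in $1\le k\le k_n$,*

$$D(S_k)^{1/2}=(1+o_P(1))\{\rho G(S_k)\}^{1/2}+O_P(\sqrt k).$$

*Then $\limsup P(\widehat\Gamma=\Gamma)\le\pi(\alpha)$. Suppose further that $\alpha$ is regular and that:*

*(iv) if $\alpha>\mu$, then w.h.p. $\Delta_k<0$ for all $k>n/\sqrt{a_n}$.*

*Then (5) holds, and (6) holds when $\alpha>\mu$.*

*Proof.* If $\alpha<\infty$, then $\rho\ell\to\infty$. Lemma A.2(a) and (c) give

$$(\Delta_k/(\rho\ell))_{k\le K}\Rightarrow(\xi_1+\dots+\xi_k-k\alpha)_{k\le K}.\tag{12}$$

Letting $K\to\infty$ yields the first assertion, which is trivial for $\alpha=\infty$. For regular $\alpha\le\mu$ the walk becomes positive almost surely, so $\pi(\alpha)=0$ and (5) follows.

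Let $\alpha>\mu$. Then $a_n\to\infty$, so $n/\sqrt{a_n}=o(n)$. By Lemma A.2(c), w.h.p. $D(\tilde S_k)\le D(S_{\lfloor(1+\eta)k\rfloor})$ for all $k$. By (9) and (iii), this is $o_P(n)$ uniformly in $k\le n/\sqrt{a_n}$. Hence $\Lambda(\tilde S_k)=(1+o_P(1))D(\tilde S_k)$ in that range.

Outside an event whose limiting probability vanishes as $K\to\infty$, Lemma A.2(b) now gives

$$\Delta_k\le k\big\{(1+\eta)^2(\mu+\eta)\rho\ell+O_P(1)-a_n\big\},\qquad K\le k\le n/\sqrt{a_n}.$$

For small $\eta$ the right side is negative w.h.p. Together with (iv), this shows that $\hat k$ is tight.

If $\alpha=\infty$, then $\Delta_k/a_n\to-k$ in probability for fixed $k$, so $\hat k=0$ w.h.p. Otherwise the walk in (12) drifts to $-\infty$ and, by regularity, has a unique maximizer. Tightness and (12) give (6), and hence (5). ∎

Under (B1) and (B2), condition (i) holds. The true variables come first w.h.p., and (8) with $S=\emptyset$ excludes the proper subsets of $\Gamma$.

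### A.3. *Proof of Theorem 2.2*

Pass to subsequences along which the assumptions on $\mathbf X$ hold almost surely, and condition on $\mathbf X$. We may thus take $\mathbf X$ nonrandom.

Let $\mathbf X_0$ consist of the spurious columns, and put

$$V=n^{-1}\mathbf X_0'(\mathbf I-\mathbf Q(\Gamma))\mathbf X_0,\qquad Z=n^{-1/2}\mathbf X_0'(\mathbf I-\mathbf Q(\Gamma))\boldsymbol\varepsilon .$$

Then $Z\sim N(0,V)$, $\widehat\sigma T_j=U_j$ and $D=G$. So (ii) and (iii) hold with $\rho=1$.

For all $S$ we have $\Lambda(S)\le n\log(RSS(\Gamma)/RSS_F)=O_P(n)$, while $ka_n>n\sqrt{a_n}$ in (iv). Hence (iv) holds, and Lemma A.3 gives all the assertions. ∎

### A.4. *Proof of Theorem 2.3*

Write $N=n-j_0$, $d=n-M_n$ and $\rho=d/n$. Let $V$ be the Schur complement of the $\Gamma$ block of $\Sigma_n$, and $\Omega=V^{-1}$.

*Step 1: conditioning on the estimated coefficients.* The matrix $A=\mathbf X_0'(\mathbf I-\mathbf Q(\Gamma))\mathbf X_0$ is Wishart with $N$ degrees of freedom and scale $V$. Let $b$ be the spurious part of $\widehat{\boldsymbol\beta}$. Then $b\mid A\sim N(0,A^{-1})$, the variable $RSS_F\sim\chi_d^2$ is independent of $(A,b)$, and

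$$RSS(\Gamma\cup S)=RSS_F+\min_{\operatorname{supp}\theta\subseteq S}(b-\theta)'A(b-\theta).\tag{13}$$

We use the classical normal–Wishart conjugacy. The density of $(A,b)$ is proportional to

$$(\det A)^{(N-m)/2}\exp\{-\tfrac12\operatorname{tr}A(\Omega+bb')\}.$$

So $A\mid b$ is Wishart with $N+1$ degrees of freedom and scale $(\Omega+bb')^{-1}$. The density of $b$ is proportional to $(1+b'Vb)^{-(N+1)/2}$. On an extended probability space we can therefore write

$$b=\Omega Z/\sqrt\chi,\qquad A=\sum_{i=1}^{N+1}w_iw_i'.$$

Here $Z\sim N(0,V)$ and $\chi\sim\chi^2_{d+1}$ are independent. Given $(Z,\chi)$, the $w_i$ are i.i.d. $N(0,(\Omega+bb')^{-1})$.

Since $\Omega_{jj}/(A^{-1})_{jj}\sim\chi^2_{d+1}$, a union bound gives, uniformly in $j$,

$$\widehat\sigma T_j=U_j\Big\{\frac{\Omega_{jj}}{\chi\,(A^{-1})_{jj}}\Big\}^{1/2}=U_j\big(1+O_P(\sqrt{\ell/d})\big).\tag{14}$$

As $\ell^3=o(d)$, condition (ii) follows.

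*Step 2: residual sums of squares.* The minimum in (13) is the residual sum of squares from regressing $b'w_i$ on the coordinates of $w_i$ in $S$. Put

$$F(S)=G(S_m)-G(S)=U_{S^c}'R_{S^cS^c}^{-1}U_{S^c}.$$

Given $(Z,\chi)$, the error variance of this regression is

$$v(S)=b_{S^c}'(\Omega_{S^cS^c}+b_{S^c}b_{S^c}')^{-1}b_{S^c}=\frac{F(S)}{\chi+F(S)} .$$

The sets $S_k$ are fixed under this conditioning. Hence

$$RSS(\Gamma\cup S_k)=RSS_F+v(S_k)\chi^2_{N+1-k}.\tag{15}$$

The fitted vector has squared norm $D(S_k)$. It is the sum of the regression function and the projected errors, and $v\le1$, so

$$\Big|D(S_k)^{1/2}-\big\{(v(\emptyset)-v(S_k))\chi^2_{N+1}\big\}^{1/2}\Big|\le(\chi_k^2)^{1/2}.$$

In these two displays each $\chi^2_\nu$ denotes a variable with that law, depending on $k$. By union bounds, the variables $\chi^2_{N+1-k}$ and $\chi^2_{N+1}$ equal their means times $1+o_P(1)$ uniformly in $k$, and $\max_k\chi_k^2/k=O_P(1)$. Also $\chi+F(\emptyset)\sim\chi^2_{N+1}$.

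By (9), uniformly in $k\le k_n=o(n)$,

$$v(\emptyset)-v(S_k)=\frac{\chi\,G(S_k)}{(\chi+F(\emptyset))(\chi+F(\emptyset)-G(S_k))}=(1+o_P(1))\frac{\rho\,G(S_k)}{n}.$$

This proves (iii).

*Step 3: the end of the list when $\rho\to0$.* Now $m\sim n$. Let $L(t)=\{j:|U_j|\le t\}$. Apply Lemma A.1(a) and Chebyshev's inequality at dyadic values of $t$. For some constants $0<c_1<1<C_1$, w.h.p.

$$c_1nt\le|L(t)|\le C_1nt,\qquad n^{-2/3}\le t\le1 .$$

For $n^{-3/5}\le t\le1$, at least $c_1nt/2$ members of $L(t)$ then have $|U_j|>c_1t/(2C_1)$. Hence $F(S(t))\asymp\sum_{j\in L(t)}U_j^2\asymp nt^3$. By (15), w.h.p. and uniformly in this range,

$$RSS(\Gamma\cup S(t))\asymp n\psi(t),\qquad\psi(t)=\rho+\frac{t^4}{\rho+t^3}.\tag{16}$$

By (14), w.h.p. $|U_i|>2|U_j|$ implies $|T_i|>|T_j|$. Therefore

$$|L(2t)|\le m-k\ \Longrightarrow\ \tilde S_k\subseteq S(t),\qquad|L(t)|\ge m-k\ \Longrightarrow\ \tilde S_k\supseteq S(2t).\tag{17}$$

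Put $x=(m-k)/n$. W.h.p. $RSS(\Gamma\cup\tilde S_k)\ge cn\psi(x)$ for all $k$. For $x\ge\sqrt\rho$ this follows from (16) and (17) with $t=x/(2C_1)$. For $x<\sqrt\rho$ it follows from $RSS_F\ge n\rho/2$ and $\psi(x)\le2\rho$.

The divisor $n-c_{n,j_0+k}$ equals $n$ when $\vartheta=1$ and $n(\rho+x)$ when $\vartheta=1/2$. Clearly $\psi(x)\ge\rho$. Considering $x\le\sqrt\rho$ and $x>\sqrt\rho$ separately gives $\psi(x)/(\rho+x)\ge\sqrt\rho/4$. Thus, for any fixed $\eta>0$, w.h.p.

$$\Delta_k\le\begin{cases}C_\eta n-ka_n,&x\ge\eta,\\ n\{\vartheta\log(1/\rho)+C-(1-2\eta)a_n\},&x<\eta.\end{cases}\tag{18}$$

*Step 4: conclusion.* In (a) we have $a_n+\rho\ell\to\infty$, since $\rho\le\ell^{-1/2}$ forces $a_n\ge c\log\ell$. It remains to check (iv), and it suffices to do so along subsequences. If $\rho$ is bounded away from zero, we argue as in Sec. A.3. If $\rho\to0$, we use (18) with small $\eta$. Lemma A.3 gives (a).

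For (b) with $\vartheta=1$, the full model gives $\Delta_m\ge n\{\log(1/\rho)-C-a_n\}>0$ w.h.p.

For (b) with $\vartheta=1/2$, take $k=m-\lceil n\sqrt\rho\rceil$ and $t=2\sqrt\rho/c_1$. By (16) and (17), $RSS(\Gamma\cup\tilde S_k)\le Cn\rho$, while the divisor is at least $n\sqrt\rho$. So $\Delta_k\ge n\{\frac12\log(1/\rho)-C-a_n\}>0$ w.h.p.

For (c), pass to a subsequence along which $a_n/(\rho\ell)\to\alpha$ and the same term attains the maximum in (4). Note that $a_n^*\to\infty$. If $\liminf a_n/a_n^*>1$, then $\alpha>\bar\tau$ and (a) gives consistency.

Suppose instead that $\limsup a_n/a_n^*<1$. If the second term in (4) is the maximum, then $\rho\to0$ and (b) applies. If the first is, then $\rho\ell\to\infty$ and $\alpha<\bar\tau$. The first assertion of Lemma A.3 then gives $\limsup P(\widehat\Gamma=\Gamma)\le\pi(\alpha)<1$. ∎

### A.5. *Proof of Theorem 2.4*

Let $x_t'$ be the rows of $\mathbf X$, let $\Sigma=Ex_tx_t'$, and put $\widehat\Sigma=n^{-1}\mathbf X'\mathbf X$ and $h=n^{-1/2}\mathbf X'\boldsymbol\varepsilon$. The spectral density is bounded and bounded away from zero, so the eigenvalues of $\Sigma$ lie in $[c,C]$.

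Let $q=\max\Gamma$. Factorizing the joint density of $x_t$ shows that $(\Sigma^{-1})_{ij}=0$ for $|i-j|>q$, and that $(\Sigma^{-1})_{jj}=1+\|\boldsymbol\beta\|^2$ for $q<j\le M_n-q$. The Schur complement $V$ of $\Sigma_{\Gamma\Gamma}$ has $V_{jj}\to\operatorname{Var}Y_0$ as $j\to\infty$. So $H$ is the point mass at $\tau$.

The Hanson–Wright inequality for Gaussian quadratic forms gives $P(|\widehat\Sigma_{ij}-\Sigma_{ij}|>x)\le2e^{-cnx^2}$ for $0<x\le1$. Hence $\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|=O_P(\sqrt{\ell/n})$. By the assumption on $M_n$, there is a nonrandom $\delta=o(\ell^{-2})$ such that w.h.p.

$$\|\widehat\Sigma-\Sigma\|\le M_n\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le\delta .\tag{19}$$

We couple $h$ with a Gaussian vector by the usual completion of the conditional variance. Let $x_t^*=x_t$ as long as $n^{-1}\sum_{s\le t}x_sx_s'\preceq\Sigma+\delta I$, and let $x_t^*=0$ afterwards. Define $h^*$ and $\widehat\Sigma^*$ from these rows. By (19) they equal $h$ and $\widehat\Sigma$ w.h.p.

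Each $x_t^*$ is determined by the past, so $E\exp(u'h^*-u'\widehat\Sigma^*u/2)=1$ for all $u$. With an independent standard normal vector $g$, it follows that

$$h^*+(\Sigma+\delta I-\widehat\Sigma^*)^{1/2}g\sim N(0,\Sigma+\delta I).$$

On an extended space, write this vector as $\zeta+\sqrt\delta\,\tilde g$ with $\zeta\sim N(0,\Sigma)$ and $\tilde g$ standard normal. Gaussian maximal bounds and (19) give

$$\|h-\zeta\|_\infty+\|\Sigma^{-1}(h-\zeta)\|_\infty=O_P(\sqrt{\delta\ell})=o_P(\ell^{-1/2}).\tag{20}$$

Set $Z=\zeta_{\Gamma^c}-\Sigma_{\Gamma^c\Gamma}\Sigma_{\Gamma\Gamma}^{-1}\zeta_\Gamma$. Then $Z\sim N(0,V)$ and $\Omega Z=(\Sigma^{-1}\zeta)_{\Gamma^c}$.

The vector $\theta=\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=\widehat\Sigma^{-1}h$ has $\|\theta\|_1=O_P(M_n)$, since $E\|h\|^2\le CM_n$. As $\Sigma^{-1}$ is banded, (19) gives

$$\|\theta-\Sigma^{-1}h\|_\infty=\|\Sigma^{-1}(\widehat\Sigma-\Sigma)\theta\|_\infty=O_P(\delta).$$

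Together with (19) and (20), this proves (ii). It also shows that $|\widehat\sigma T_i|\ge c\sqrt n$ w.h.p. for $i\in\Gamma$. Since $\|\mathbf Q(\Gamma)\boldsymbol\varepsilon\|=O_P(1)$, inequality (8) applies with $S=\emptyset$, and (i) follows.

For $J=\Gamma\cup S$ we have $D(S)=h_J'\widehat\Sigma_{JJ}^{-1}h_J+O_P(1)$ and $G(S)=\zeta_J'\Sigma_{JJ}^{-1}\zeta_J+O_P(1)$, where the remainders do not depend on $S$. So (19) and (20) give (iii) with $\rho=1$.

Finally, $RSS_F=\|\boldsymbol\varepsilon\|^2-O_P(M_n)$, so (iv) holds as in Sec. A.3. Lemma A.3, applied along subsequences on which $a_n/\ell$ converges, completes the proof. ∎
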